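\documentclass[12pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\ha{\hat{a}}
\def\hb{\hat{b}}
\def\hR{\hat{R}}
\def\bM{\mathbf{M}}
\def\bZ{\mathbf{Z}}
\def\cF{\mathcal{F}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Least squares circles have no moments:\\
a proof by comparison with a line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov proved that the center and radius of the circle fitted to noisy
points by orthogonal least squares have infinite absolute moments. We give a
short proof of his theorem in full generality. It uses only one property of
the fitted circle: it fits the data at least as well as the best straight
line.
\end{abstract}

\section{Introduction}

In errors-in-variables regression both coordinates of each observation are
noisy, and a curve is usually fitted by minimizing the sum of its squared
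distances to the observations. For points $(x_1,y_1),\ldots,(x_n,y_n)$ and a
circle with center $(a,b)$ and radius $R$, this sum is
\begin{equation} \label{F}
  \cF(a,b,R)=\sum_{i=1}^n\bigl[\sqrt{(x_i-a)^2+(y_i-b)^2}-R\bigr]^2 .
\end{equation}
A minimizer $(\ha,\hb,\hR)$ is called the \emph{geometric fit}. We keep the
conventions of Chernov 2009. Lines compete along with circles, so that a best
contour always exists (Chernov and Lesort 2005). Ties are broken by an
arbitrary measurable rule, and $\ha=\hb=\hR=\infty$ if a line is chosen.

The observations are modeled as
$$
  x_i=x_i^\ast+\delta_i,\qquad y_i=y_i^\ast+\eps_i,\qquad i=1,\ldots,n,
$$
with independent error vectors $(\delta_i,\eps_i)$ and true points
$(x_i^\ast,y_i^\ast)$ on an unknown circle. The true points are either fixed
(the \emph{functional model}) or random and independent of the errors (the
\emph{structural model}). Our purpose is a simple proof of the following.

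\begin{theorem}[Chernov 2009] \label{main}
Let $n\geq 3$, and let every error vector have a continuous, strictly positive
density. Then, in both models,
$$
  E(|\ha|)=E(|\hb|)=E(\hR)=\infty .
$$
\end{theorem}

The errors need not be normal, centered, or identically distributed. We treat
all $n\geq3$ and all three estimates at once, by showing that
$T=\min\{|\ha|,|\hb|,\hR\}$ satisfies
\begin{equation} \label{tail}
  P(T>t)\geq c/t
\end{equation}
for some $c>0$ and all large $t$.

\section{Historical remarks}

The first result of this kind is due to Anderson 1976 and concerns lines. The
orthogonal regression line passes through the centroid $(\bar x,\bar y)$ and
has slope
\begin{equation} \label{slope}
  \tan\theta=\frac{s_{yy}-s_{xx}+\sqrt{(s_{yy}-s_{xx})^2+4s_{xy}^2}}{2s_{xy}},
\end{equation}
where $s_{xy}=\sum(x_i-\bar x)(y_i-\bar y)$ and the analogous sums $s_{xx}$,
$s_{yy}$ form the scatter matrix. Anderson explained the infinite mean of the
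slope by the positive density of the denominator at zero.

No such formula is available for circles. Chernov 2009 places the data in
three small, nearly collinear clusters and slides one point across their line.
He shows that $1/\ha$ changes sign and has a bounded derivative along the way.
The derivative bound is the hard part. To get it he eliminates $R$, changes
variables to remove the singularity of $\cF$ at infinite radius, localizes the
minimizer, proves its uniqueness by computing the Hessian, and differentiates
it implicitly. Al-Sharadqah, Chernov and Huang 2013 extended the theorem to the
algebraic fits of Pratt, Taubin and others. For the geometric fit we know of
no earlier proof essentially different from Chernov's.

We take from Chernov the idea of looking at nearly collinear data, and from
Anderson the idea of an explicit denominator. Ours is the third moment
$G=\sum u_i^2v_i$, where $(u_i,v_i)$ are the coordinates of the data in their
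principal axes. This quantity appears in the study of the valleys of $\cF$ in
Chernov 2010, Sections 3.7--3.9. It arises because the circle through the
centroid with center $(u,v)=(0,\beta)$ has
\begin{equation} \label{valley}
  \cF=\sum v_i^2-G/\beta+O(\beta^{-2}),\qquad |\beta|\to\infty ,
\end{equation}
while the best line gives $\sum v_i^2$. Thus a line can be the best contour
only if $G=0$. What we add is a quantitative converse, Lemma~\ref{comp}: for
nearly collinear data, a circle can match the best line only if its radius is
at least of order $1/|G|$.

In proving it we regard the fit as a nearest point problem in
$\mathbb{R}^{2n}$, a known viewpoint (see Chernov 2010, Section 3.4). The
absorption of a quadratic remainder at the end of that proof is a device
familiar from sets of positive reach (Federer 1959). No result from these
works is needed.

\section{Methodological issues}

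Our proof does not use uniqueness, continuity or differentiability of the
minimizer, and it takes no derivatives of $\cF$. It applies unchanged to
\emph{any} estimator whose circle almost surely fits the data at least as well
as the best line.

Hence finite moments cannot be gained by settling for an approximate or local
minimum of $\cF$, as long as the result is no worse than that line.
Conversely, an estimator with finite means, such as the Delogne--K{\aa}sa fit
for normal errors and $n>3$ (Zelniker and Clarkson 2006), must with positive
probability return a circle that fits worse than a straight line.

\section{Proof of Theorem 1}

Write $\bZ=(x_1,y_1,\ldots,x_n,y_n)$. The error densities are continuous and
positive, and the true points stay on a fixed circle. So in both models $\bZ$
has a density that is bounded away from zero on every bounded set.

Fix a configuration $\bZ^0$ of $n$ points, the first three distinct, on a line
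$L$ parallel to neither coordinate axis. The points $(i,i)$ will do. Below,
$U$ is a small ball around $\bZ^0$, which we shrink finitely many times. All
constants are positive and do not depend on $\bZ\in U$ or on the circle under
consideration.

\medskip\textbf{Principal axes.}
Since $s_{xy}\neq0$ at $\bZ^0$, formula \eqref{slope} defines a smooth
function $\theta\in(-\pi/2,\pi/2)$ on $U$. It gives the direction of the
leading eigenvector of the scatter matrix, which at $\bZ^0$ is the direction
of $L$. Introduce Cartesian coordinates $(u,v)$ by
\begin{equation} \label{frame}
  x=\bar x+u\cos\theta-v\sin\theta,\qquad
  y=\bar y+u\sin\theta+v\cos\theta .
\end{equation}
In them the data are centered and have a diagonal scatter matrix, so
\begin{equation} \label{orth}
  \sum v_i=0,\qquad \sum u_iv_i=0 .
\end{equation}
Put
$$
  h=\Bigl(\sum v_i^2\Bigr)^{1/2},\qquad G=\sum u_i^2v_i .
$$
Both are continuous on $U$ and vanish at $\bZ^0$, and $G$ is smooth. We write
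$(u_i^0,0)$ for the points of $\bZ^0$ in their own principal axes.

\medskip\textbf{Small values of $G$.}
As $u_1^0,u_2^0,u_3^0$ are distinct, their Vandermonde matrix is invertible.
So there are numbers $w_1,\ldots,w_n$ with
$$
  \sum w_i=0,\qquad \sum u_i^0w_i=0,\qquad \sum (u_i^0)^2w_i=1 .
$$
Move each point $(u_i^0,0)$ to $(u_i^0,\tau w_i)$, with $\tau$ small. By the
first two equations the centroid and the principal axes do not move, and by the
third $G=\tau$. Hence $\nabla G(\bZ^0)\neq0$, and $G$ can serve as one of $2n$
smooth local coordinates at $\bZ^0$. Since the density of $\bZ$ is bounded
below, for each choice of $U$ there is $c_1>0$ such that
\begin{equation} \label{small}
  P(\bZ\in U,\ 0<|G|<\eta)\geq c_1\eta\qquad\text{for all small }\eta>0 .
\end{equation}

\medskip\textbf{Large circles.}
The sum of squared distances from the data to the $u$-axis is $h^2$. A best
circle therefore has $\cF\leq h^2$.

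\begin{lemma}[Comparison] \label{comp}
If $U$ is small enough, there is a constant $C$ with the following property.
For $\bZ\in U$, the center $(u,v)=(\alpha,\beta)$ and the radius $R$ of any
circle with $\cF\leq h^2$ satisfy
$$
  1+|\alpha|\leq C\,|G|\,|\beta|\qquad\text{and}\qquad R\geq|\beta|-2h .
$$
\end{lemma}

The short computation that proves this is in the Appendix.

\medskip
\emph{Proof of Theorem~\ref{main}}. Let $\bZ\in U$ and $G\neq0$. Suppose the
fit is a circle, with center $(u,v)=(\alpha,\beta)$. By the choice of $L$ we
may assume that $|\sin\theta|$ and $|\cos\theta|$ exceed a constant $\kappa$
on $U$, while $\bar x$, $\bar y$ and $h$ are bounded. So \eqref{frame} and the
lemma give, for some constant $B$,
$$
  T\geq\kappa|\beta|-B(1+|\alpha|)\geq\bigl(\kappa-BC|G|\bigr)|\beta| .
$$
Shrink $U$ so that $BC|G|\leq\kappa/2$. The lemma also gives
$|\beta|\geq1/(C|G|)$, whence
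\begin{equation} \label{large}
  T\geq\frac{\kappa}{2C|G|} .
\end{equation}
If the fit is a line, \eqref{large} holds by convention. (In fact
\eqref{valley} excludes this case, so the convention plays no role.) Now
\eqref{small} with $\eta=\kappa/(2Ct)$ yields \eqref{tail}, and
$E(T)=\int_0^\infty P(T>t)\,dt=\infty$. \qed

\medskip\textbf{Radial model.}
Chernov 2009 also sketches an extension to the model of Berman and Culpin
1986. There the $i$th observation lies on the line $\ell_i$ joining the true
center to the fixed true point $(x_i^\ast,y_i^\ast)$, and the displacements
along these lines are independent nondegenerate normal variables. Our proof
covers this model whenever three of the lines, say $\ell_1,\ell_2,\ell_3$, are
distinct.

Choose $L$ missing the true center and parallel to no $\ell_i$ and to neither
axis, and let $\bZ^0$ consist of the points $L\cap\ell_i$. Only \eqref{small}
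needs checking. Move the $i$th point along $\ell_i$ with a velocity whose
$v$-component is $w_i$. The $u$-components contribute nothing to the derivative
of $G$ at $\bZ^0$, because $G=0$ for all data on $L$. So this derivative is
again $1$. Thus $G$ is a local coordinate on $\ell_1\times\cdots\times\ell_n$,
and \eqref{small} follows.

Three distinct true points, as assumed in that sketch, are not quite enough.
If $n=3$ and the true points are $(1,0)$, $(-1,0)$, $(0,1)$, then almost surely
$\ha=(x_1+x_2)/2$, which is a normal variable.

\section*{Appendix}

\emph{Proof of Lemma~\ref{comp}}. We work in the coordinates $(u,v)$. Let
$(p_i,q_i)$ be a point of the circle nearest to $(u_i,v_i)$, and define
$r\geq0$ by
$$
  r^2=\sum\bigl[(p_i-u_i)^2+q_i^2\bigr].
$$
Then $\cF=r^2-2\sum v_iq_i+h^2$, so the hypothesis $\cF\leq h^2$ says that
\begin{equation} \label{basic}
  r^2\leq2\sum v_iq_i .
\end{equation}
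By the Cauchy--Schwarz inequality $r\leq2h$. In particular
$R\geq|\beta-q_1|\geq|\beta|-2h$. Also $(p_i,q_i)\to(u_i^0,0)$ as
$\bZ\to\bZ^0$, uniformly over the circles in question.

With $\gamma=\alpha^2+\beta^2-R^2$, the equation of the circle gives
\begin{equation} \label{circle}
  p_i^2+q_i^2-2\alpha p_i+\gamma=2\beta q_i,\qquad i=1,\ldots,n .
\end{equation}
The first three of these equations read
$\bM\,(1,-2\alpha,\gamma)^\top=2\beta\,(q_1,q_2,q_3)^\top$, where $\bM$ has
rows $(p_i^2+q_i^2,\,p_i,\,1)$. For small $U$ the matrix $\bM$ is uniformly
close to the Vandermonde matrix of $u_1^0,u_2^0,u_3^0$, so it has a bounded
inverse. Hence, for some constant $K$,
\begin{equation} \label{three}
  1+|\alpha|\leq K|\beta|\,r .
\end{equation}

Next multiply \eqref{circle} by $v_i$ and sum over $i$. By \eqref{orth},
$$
  2\beta\sum v_iq_i
  =G+\sum v_i\bigl[(p_i-u_i)(p_i+u_i-2\alpha)+q_i^2\bigr].
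$$
Here $|v_i|\leq h$, both $|p_i-u_i|$ and $|q_i|$ are at most $r$, and
$u_i,p_i,q_i$ are bounded. So the last sum is at most $K'hr(1+|\alpha|)$ in
absolute value, for some constant $K'$. With \eqref{basic} and \eqref{three}
we obtain
$$
  |\beta|r^2\leq|G|+KK'h\,|\beta|r^2 .
$$
Shrink $U$ so that $KK'h\leq1/2$. Then $|\beta|r^2\leq2|G|$, and by
\eqref{three}
$$
  1+|\alpha|\leq(1+|\alpha|)^2\leq K^2\beta^2r^2\leq2K^2|G|\,|\beta| .
$$
So we can take $C=2K^2$. \qed

\bigskip
\centerline{\sc References}

\medskip\noindent
Al-Sharadqah A, Chernov N and Huang Q (2013) Errors-in-variables regression
and the problem of moments. \emph{Braz. J. Probab. Stat.}, \textbf{27},
401--415.

\medskip\noindent
Anderson T W (1976) Estimation of linear functional relationships: approximate
distributions and connections with simultaneous equations in econometrics.
\emph{J. R. Statist. Soc. B}, \textbf{38}, 1--36.

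\medskip\noindent
Berman M and Culpin D (1986) The statistical behaviour of some least squares
estimators of the centre and radius of a circle. \emph{J. R. Statist. Soc. B},
\textbf{48}, 183--196.

\medskip\noindent
Chernov N (2009) Fitting circles to scattered data: parameter estimates have
no moments. arXiv:0907.0429.

\medskip\noindent
Chernov N (2010) \emph{Circular and Linear Regression: Fitting Circles and
Lines by Least Squares}. Chapman \& Hall/CRC, Boca Raton.

\medskip\noindent
Chernov N and Lesort C (2005) Least squares fitting of circles. \emph{J. Math.
Imag. Vision}, \textbf{23}, 239--251.

\medskip\noindent
Federer H (1959) Curvature measures. \emph{Trans. Amer. Math. Soc.},
\textbf{93}, 418--491.

\medskip\noindent
Zelniker E E and Clarkson I V L (2006) A statistical analysis of the
Delogne--K{\aa}sa method for fitting circles. \emph{Digit. Signal Process.},
\textbf{16}, 498--522.

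\end{document}
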